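# SELECTION OF THE BEST WITH DISCOUNTED MEMORY: REUSING THE DATA OF AN ADAPTIVE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Selection with Memory reuses stored observations to select the best of $k$ simulated solutions. Its guarantee treats the solutions and their stored sample sizes as fixed, although a search chooses both from the data. For independent normal output with unknown, unequal variances, we give a procedure that selects a solution within $\delta$ of the best of the $k$, with probability at least $1-\alpha$, after *any* adaptive search. It stores four numbers per solution, and subtracts about $\ln m$ from the stored log-likelihood evidence on the $m$th solution visited. We also determine how many new observations this guarantee requires. Let $\alpha\to0$ with the means, variances, $k$ and $\delta$ fixed, and with the stored sample sizes and $\ln m$ proportional to $\ln(1/\alpha)$. Then our procedure attains the best possible leading constant, in the worst case over searches that leave the same limiting summary statistics.

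## 1 INTRODUCTION

An optimization-via-simulation algorithm accumulates data as it runs. Whenever it must choose among the solutions in a neighborhood, it may already hold observations on several of them. Replications are expensive, so it is natural to use these again.

Pichitlamken and Nelson (2001) designed *Sequential Selection with Memory* (SSM) for this purpose, building on Paulson (1964) and Kim and Nelson (2001); see also Pichitlamken, Nelson and Hong (2006). Their main theorem concerns independent normal output. It says that SSM selects the best solution with probability at least $1-\alpha$ when that solution leads by at least $\delta$. They also proposed a version that stores only summary statistics, and left its validity open.

The theorem takes the solutions as given. In a search, however, a solution is often a candidate *because* its observations looked good. Eckman and Henderson (2018) showed that reusing search data can push selection probabilities well below their nominal levels. One can respond by discarding the data, or by applying a Bonferroni correction over everything visited. Section 5 shows that both can be far more costly than necessary.

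We introduce *Selection with Discounted Memory* (SDM) and prove three results for independent normal output with unknown, unequal variances.

1. SDM selects a solution within $\delta$ of the best in the neighborhood with probability at least $1-\alpha$. This holds for every search, every $\alpha$ and every configuration of means, and only summary statistics are stored (Theorem 1).
2. As $\alpha\to0$, in the scaling of Section 4, SDM takes at most $(T^*+o(1))\ln(1/\alpha)$ new observations on average, where $T^*$ is the value of an explicit program. No procedure with the same guarantee has a smaller constant for all searches that leave the same kind of memory, even if it inspects all of the search data (Theorem 2).
3. For fixed $\alpha$, long searches, and a common stored sample size and sample variance, a sharp threshold separates memory that suffices by itself from memory that can be worthless (Theorem 3).

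The closest optimality result we know is that of Agrawal et al. (2023). They find the asymptotically optimal use of adaptively collected offline data for a *fixed* set of alternatives from a one-parameter exponential family with a unique best. Jourdan, Degenne and Kaufmann (2023) treat unknown normal variances without memory. Yang, Tan and Cheung (2025) allow offline data from shifted distributions, again for fixed alternatives. Huang, Zhong and Jiang (2026) reuse samples in a knockout tournament with a fixed bracket, through a union bound over potential opponents. In our problem the alternatives themselves are chosen from the data, by a rule unknown to the procedure.

Several of our tools are borrowed. Mixture martingales are used as in Robbins (1970) and Kaufmann and Koolen (2021), and we combine them by a product of the kind studied by Vovk and Wang (2024). Sampling according to an estimated lower bound goes back to Chernoff (1959) and Garivier and Kaufmann (2016). Our change of measure follows the treatment of multiple correct answers in Degenne and Koolen (2019). Logarithmic charges for selection are familiar from Dwork et al. (2015) and Xu, Wang and Ramdas (2022), and Harsha et al. (2010) relate rejection sampling to Kullback–Leibler divergence. Our contribution is the form of the charge, which applies to stored evidence only and is truncated at zero for each solution and each hypothesis, together with the matching lower bound.

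Section 2 sets up the problem, Section 3 gives the procedure, and Section 4 treats its efficiency. Examples and open questions follow in Sections 5–6. All proofs of the theorems are in the Appendix.

## 2 FRAMEWORK

A *problem* is a countable set of solutions, each with an unknown parameter (mean, variance) in $\Theta=\mathbb R\times(0,\infty)$. A *search* is any rule, possibly randomized, that at each step names a solution and may take one observation from it. Given the past and this choice, the observation is normal with that solution's parameter. The search may have knowledge of the problem built in. The $m$th distinct solution it names has *rank* $m$.

At a stopping time, the search hands over $k\ge2$ distinct named solutions, which we label $1,\dots,k$. Solution $i$ has parameter $\theta_i=(\mu_i,\sigma_i^2)$ and rank $m_i$. Its *memory* $D_i$ consists of the $n_i\ge0$ observations taken on it so far. The solutions, their number and their sample sizes may all depend on the data. Earlier calls to a selection procedure count as part of the search. A solution whose data were discarded re-enters as a new copy with a new rank.

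The *record* of the search consists of the solutions named, all their observations, and the list handed over. A *procedure* may see the record, but not the rule that produced it. It takes new observations sequentially from solutions $1,\dots,k$, a total of $\tau$, and then selects one of them.

Fix $\delta>0$, and call $i$ *bad* if $\mu_i\le\max_j\mu_j-\delta$. A procedure is *$\alpha$-valid* if

$$\Pr\{\text{a bad solution is selected}\}\le\alpha\quad\text{for every problem and every search.}\tag{1}$$

As in SSM, the probability covers both the stored and the new observations.

## 3 PROCEDURE SDM

SDM measures the evidence against each possible parameter value of each solution. New evidence counts in full. Stored evidence counts only to the extent that it exceeds what a search could have produced by picking among $m_i$ solutions. We stop when, for some $i$, every configuration that makes $i$ bad has been refuted.

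For a sample $D$ of size $n$, let $\hat\theta(D)=(\bar x,v)$ be its mean and its variance with divisor $n$. Let $p_a(D)$ be its normal likelihood under $a\in\Theta$. The Kullback–Leibler divergence is

$$K\big((\mu,v),(\nu,u)\big)=\frac12\left[\frac{(\mu-\nu)^2+v}{u}-1-\ln\frac vu\right]\ \ge\ \frac12\ln\left(1+\frac{(\mu-\nu)^2}{v}\right),\tag{2}$$

with equality at $u=v+(\mu-\nu)^2$.

Average $p_{(\mu,\sigma^2)}(D)$ over a standard exponential law for $1/\sigma^2$ and, given $\sigma^2$, an $N(0,\sigma^2)$ law for $\mu$. This gives the usual conjugate mixture

$$\bar p(D)=\frac{\Gamma(n/2+1)}{(2\pi)^{n/2}\sqrt{n+1}\,(b+nv/2)^{n/2+1}},\qquad b=1+\frac{n\bar x^2}{2(n+1)}.\tag{3}$$

Any origin and unit of measurement fixed before the search may be used. Let $D_i'$ denote the new observations on solution $i$, and define

$$
\begin{aligned}
\Lambda(D;a)&=\ln[\bar p(D)/p_a(D)]&&\text{evidence against }a\text{ (zero if }D\text{ is empty)}\\
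d(m)&=\ln(m+3)+2\ln\ln(m+3)&&\text{discount at rank }m\\
C_i(a)&=\big(\Lambda(D_i;a)-d(m_i)\big)_+&&\text{credit for memory}\\
Z_i(a)&=C_i(a)+\Lambda(D_i';a)&&\text{total evidence,}
\end{aligned}
$$

where $x_+=\max\{x,0\}$. The credit depends only on the rank, sample size, sum and sum of squares.

Let $\mathcal A$ be the set of pairs $(a,a')\in\Theta^2$ in which the mean of $a'$ exceeds that of $a$ by at least $\delta$. For functions $F=(F_1,\dots,F_k)$ on $\Theta$, put

$$G_i(F)=\min_{j\ne i}\ \inf_{(a,a')\in\mathcal A}\big[F_i(a)+F_j(a')\big].$$

**Procedure SDM**

1. *Initialization:* Set $h=1+\ln((k-1)/\alpha)$ and $n_0=1+\lceil\sqrt h\,\rceil$.
2. *Stopping rule:* Now, and after every new observation, check whether $G_i(Z)\ge h$ for some $i$. If so, stop and select the smallest such $i$.
3. *Pilot:* Take $n_0$ new observations from each solution $l$, and set $\tilde\theta_l=\hat\theta(D_l')$.
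4. *Plan:* Find nonnegative integers $N_1,\dots,N_k$ with the smallest sum such that
$$\max_i G_i\Big(\big(C_l+N_lK(\tilde\theta_l,\cdot)\big)_{l\le k}\Big)\ge h,\tag{4}$$
breaking ties lexicographically. Take $N_l$ further observations from each solution $l$.
5. *Completion:* Continue in rounds of one observation from each solution.

Lemma 2 shows that (4) is feasible. For each fixed $i$, it is a convex constraint on $(N_1,\dots,N_k)$. SDM needs no bound on the length of the search.

**Theorem 1.** *In the framework of Section 2, for every $\alpha\in(0,1)$ and $\delta>0$, SDM stops with probability one and satisfies (1). Guarantee (1) still holds if Steps 3–5 are replaced by any nonanticipating sampling rule.*

**Corollary 1.** *If the best solution handed over always leads the others by at least $\delta$, then SDM selects it with probability at least $1-\alpha$. If a search calls SDM repeatedly, using level $\alpha/(s(s+1))$ on call $s$, then with probability at least $1-\alpha$ no call selects a bad solution.*

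With fixed solutions and fixed $n_i$, the first statement is the guarantee of SSM. The second follows from (1) by a union bound.

## 4 THE VALUE OF MEMORY

Let $L=\ln(1/\alpha)$, and let $\alpha\to0$ with $k$ and $\delta$ fixed. A *profile* specifies, for each $i\le k$, a true parameter $\theta_i\in\Theta$, an apparent parameter $\phi_i\in\Theta$, and numbers $r_i,\rho_i\in[0,\infty)$ with

$$r_iK(\phi_i,\theta_i)\le\rho_i.\tag{5}$$

A family of problems and searches, indexed by $\alpha$, *has this profile* if each search almost surely hands over solutions with parameters $\theta_1,\dots,\theta_k$, and

$$n_i/L\to r_i,\qquad (\ln m_i)/L\to\rho_i,\qquad \hat\theta(D_i)\to\phi_i\quad\text{in probability.}\tag{6}$$

When $r_i=0$, we require $n_i=0$ and drop the last limit. The case $\phi_i\ne\theta_i$ describes memory that the search has biased. Condition (5) is necessary for (6), as noted after the proof of Theorem 1.

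For $t\in[0,\infty)^k$, define

$$\Psi^t_i(a)=\big(r_iK(\phi_i,a)-\rho_i\big)_++t_iK(\theta_i,a),$$

$$T^*=\inf\Big\{\sum_l t_l:\ \max_iG_i(\Psi^t)\ge1\Big\}.\tag{7}$$

This value is finite by Lemma 1(b). Ties among the means are allowed.

**Theorem 2.** *Fix $k$, $\delta$ and a profile.*

*(a) For every family of problems and searches with this profile, SDM satisfies*
$$\limsup_{\alpha\to0}\mathrm E[\tau]/L\le T^*.$$

*(b) For every family of $\alpha$-valid procedures and every $\varepsilon>0$, there is a family of problems and searches with this profile for which*
$$\Pr\{\tau>(T^*-\varepsilon)L\}\to1.$$

Thus SDM, which is not told the profile, has the optimal worst-case constant for every profile. When $\rho=0$ and $\phi=\theta$, program (7) is the unknown-variance, $\delta$-tolerant counterpart of the program of Agrawal et al. (2023).

When $\phi=\theta$, the searches in part (b) make no use of their observations. The discount is unavoidable even then, because a valid procedure must allow for a different search that could have produced the same record on a different problem.

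The next result keeps $\alpha$ fixed and lets the search grow long.

**Theorem 3.** *Fix $\alpha$, $k$, $\delta$, $v>0$ and $\beta>0$, and let $\kappa=\frac12\ln(1+\delta^2/(4v))$. Consider families of problems and searches, indexed by $M\to\infty$, in which $(\ln m_i)/\ln M\to1$, $n_i/\ln M\to\beta$ and $\hat\theta(D_i)\to(x_i,v)$ in probability, for each $i$ and some constants $x_i$.*

*(a) If $\beta\kappa>1$, then in every such family SDM takes no new observations, with probability tending to one.*

*(b) If $\beta\kappa\le1$, then there are $k$ such families, on randomly drawn problems, with the following property. In the $i$th family, solution $i$ leads all the others by exactly $\delta$. Yet the total variation distances between the laws of the $k$ records tend to zero.*

When $\delta^2/v$ is small, the threshold is about $8v\ln M/\delta^2$ stored observations per solution. Below it, no rule based on the record alone can guarantee a limiting probability of correct selection above $1/k$.

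## 5 ILLUSTRATIVE EXAMPLES

**SSM after a search.** Let a search take SSM's first-stage sample from successive $N(0,1)$ solutions until all the observations on one of them lie in $[x,x+1]$. It hands over that solution and an unsampled $N(\delta,1)$ solution. As $x\to\infty$, the sample variance of the paired differences stays bounded in probability, and so does the width of SSM's continuation region. The difference of the sample means diverges. Hence SSM selects the inferior solution with probability tending to one, although the gap is $\delta$. SDM errs with probability at most $\alpha$ for every $x$.

**Two solutions with equal memory.** Let $k=2$ and $\phi=\theta$, with common values $\sigma^2$, $r$ and $\rho$. Let the means differ by $\Delta\ge0$, where $\delta+\Delta\le\sigma$. Put
$$\ell(x)=\tfrac12\ln(1+x^2/\sigma^2),\qquad \psi_t(y)=(ry-\rho)_++ty.$$
By (2), the maximum in (7) is attained by the better solution and equals

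$$\min_{0\le x\le\delta+\Delta}\big[\psi_{t_1}(\ell(x))+\psi_{t_2}(\ell(\delta+\Delta-x))\big].$$

This is concave and symmetric in $(t_1,t_2)$, so we may take $t_1=t_2$. Since $\ell$ is convex on $[0,\sigma]$ and $\psi_t$ is convex and nondecreasing, the minimum is then at the midpoint. With $\kappa=\ell((\delta+\Delta)/2)$, we get

$$T^*=\Big(\frac1\kappa-2\Big(r-\frac\rho\kappa\Big)_+\Big)_+.\tag{8}$$

To first order, the first $(\ln m)/\kappa$ stored observations on each solution are worth nothing. Each later one replaces one new observation. Table 1 evaluates (8).

Table 1: $T^*$ for $\sigma=1$ and $\delta=\Delta=0.2$

| | $\rho=0$ | $\rho=0.1$ | $\rho=0.2$ | $\rho=0.4$ |
|---|---|---|---|---|
| $r=0$ | 51.0 | 51.0 | 51.0 | 51.0 |
| $r=10$ | 31.0 | 41.2 | 51.0 | 51.0 |
| $r=20$ | 11.0 | 21.2 | 31.4 | 51.0 |
| $r=30$ | 0 | 1.2 | 11.4 | 31.8 |

**An incumbent and a challenger.** Let $k=2$ and $\phi=\theta$, with equal means. Solution 1 is unsampled and has variance $\delta^2$. Solution 2 has variance $\sigma^2$, with $\rho_2=\rho$ and $r_2=2(1+\rho)/\ln(1+\delta^2/(4\sigma^2))$.

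Every pair in $\mathcal A$ moves one of the two means by at least $\delta/2$. If it moves mean 2 that far, the memory alone contributes at least 1 in (7). Otherwise solution 1 contributes at least $\frac12t_1\ln(5/4)$. Therefore
$$T^*\le2/\ln(5/4)<9\quad\text{for all }\sigma\text{ and }\rho.$$

Discarding the memory corresponds to $r_2=0$. Moving only mean 2 by $\delta$ then shows that the value of the program is at least $2\sigma^2/\delta^2$. Pooling all the data under a Bonferroni correction corresponds to removing the discount and raising the right side of the constraint to at least $1+\rho$. Moving only mean 1 by $\delta$ then gives a value of at least $2(1+\rho)/\ln2$. So even the smaller of these two values exceeds $T^*$ by an unbounded factor.

## 6 THE FUTURE

Our optimality result is first order in $\ln(1/\alpha)$, for fixed $k$ and $\delta$. The mixture (3) costs about $\ln n$ in evidence per sample of size $n$. On a fixed neighborhood with moderate $\alpha$ and small $\delta$, SDM may therefore take more observations than SSM. Better mixtures and sampling rules deserve numerical study.

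The lower bound applies to procedures that must be valid for every search. A procedure that knows the search rule might do better by conditioning on the selection, as in Fithian, Sun and Taylor (2014). We have not treated common random numbers. Finally, Theorem 1 gives a guarantee from summary statistics by means of a new procedure, and makes no claim about the Welch version of SSM.

## APPENDIX: PROOFS

We use the inequality of Ville (1939): a nonnegative martingale started at 1 ever reaches $x>0$ with probability at most $1/x$.

### A.1 Preliminaries

**Lemma 1.**

*(a) If $n\ge2$ and $v>0$, then $\Lambda(D;a)=nK(\hat\theta(D),a)-R(D)$, where*
$$0\le R(D)\le b/v+\ln(b+nv/2).$$
*In particular, $R(D)\le\ln n+O(1)$ uniformly for $\hat\theta(D)$ in a compact subset of $\Theta$.*

*(b) Let $\theta=(\mu,v)$ and $\theta'=(\mu',v')$, and let $0<\delta'\le\delta-(\mu'-\mu)$. For every $(a,a')\in\mathcal A$,*
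$$K(\theta,a)\ge\tfrac12\ln\Big(1+\frac{\delta'^2}{4v}\Big)\quad\text{or}\quad K(\theta',a')\ge\tfrac12\ln\Big(1+\frac{\delta'^2}{4v'}\Big).$$

*(c) As $a_1\to a_0$ in $\Theta$,*
$$\sup_{a\in\Theta}\frac{|K(a_1,a)-K(a_0,a)|}{1+K(a_0,a)}\to0.$$

*Proof.* (a) We have $\ln(p_{\hat\theta}/p_a)=nK(\hat\theta,a)$, so $R=\ln(p_{\hat\theta}/\bar p)$. This is nonnegative because $\hat\theta$ maximizes the likelihood. Using $p_{\hat\theta}=(2\pi ev)^{-n/2}$ and $\Gamma(x+1)\ge\sqrt{2\pi x}\,(x/e)^x$ in (3),

$$R\le\frac12\ln\frac{n+1}{\pi n}+\frac n2\ln\Big(1+\frac{2b}{nv}\Big)+\ln\Big(b+\frac{nv}2\Big).$$

The first term is negative and the second is at most $b/v$.

(b) Let $\nu,\nu'$ be the means of $a,a'$. Then $(\nu'-\mu')+(\mu-\nu)\ge\delta'$, so one of the two terms is at least $\delta'/2$. Apply (2).

(c) For $j=0,1$, write $a_j=(\mu_j,v_j)$, $a=(\nu,u)$ and $y_j=((\mu_j-\nu)^2+v_j)/u$. Then
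$$2[K(a_1,a)-K(a_0,a)]=y_1-y_0-\ln(v_1/v_0).$$
The number $\sqrt{uy_j}$ is the distance from $(\mu_j,\sqrt{v_j})$ to $(\nu,0)$, and is at least $\sqrt{v_j}$. By the triangle inequality, $y_1/y_0\to1$ uniformly in $a$. Finally, $2K(a_0,a)\ge y_0-1-\ln y_0\ge y_0/2-1$, so $y_0\le4K(a_0,a)+2$. ∎

Given the history of the search, we view the new observations as $k$ independent i.i.d. streams with parameters $\theta_1,\dots,\theta_k$.

**Lemma 2.** *Let $\tilde v$ be the largest pilot variance estimate. Constraint (4) is feasible, and SDM satisfies*
$$\tau\le c\,\big(U+h(1+\tilde v)\big).$$
*Here $c$ depends only on $\theta_1,\dots,\theta_k$ and $\delta$, and $U$ is an integrable function of the streams that does not depend on $\alpha$.*

*Proof.* Let $i$ have the largest pilot mean. By Lemma 1(b) and $\ln(1+x)\ge x/(1+x)$, for all $j\ne i$ and $(a,a')\in\mathcal A$,
$$K(\tilde\theta_i,a)+K(\tilde\theta_j,a')\ge(2+8\tilde v/\delta^2)^{-1}.$$
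Credits are nonnegative, so the choice $N_l=\lceil h(2+8\tilde v/\delta^2)\rceil$ for all $l$ satisfies (4). The total $|N|=\sum_lN_l$ of the chosen plan is at most $k$ times this number.

Fix a compact neighborhood of each $\theta_l$. Let $U\ge2$ be the least integer such that, for every $n\ge U$, the estimate from the first $n$ observations of each stream lies in its neighborhood. Chernoff bounds for sample means and variances give $U$ an exponential tail.

After $u\ge U$ rounds of Step 5, every new sample size lies between $u$ and $n_0+|N|+u$. Let $i$ now have the largest new sample mean. Lemma 1(a,b) gives constants $c_1>0$ and $c_2\ge0$ with
$$G_i(Z)\ge c_1u-2\ln(n_0+|N|+u)-c_2.$$
Choose $c_3\ge0$ such that $2\ln y\le c_1y/2+c_3$ for all $y>0$. The right side is then at least $h$ once
$$u\ge n_0+|N|+2(h+c_2+c_3)/c_1.$$
Since $h>1$ and $n_0\le3h$, the bound follows. ∎

### A.2 Proof of Theorem 1

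Termination follows from Lemma 2, applied conditionally on the history of the search.

Let $w_m=e^{-d(m)}$. Then
$$\sum_{m\ge1} w_m\le\int_3^\infty \frac{dx}{x\ln^2x}<1.$$
At any step of the search, let $E_m=\bar p(D)/p_a(D)$, where $D$ is the current data on the solution of rank $m$ and $a$ is its true parameter. Set $E_m=1$ until that solution has been sampled. Define

$$W=\prod_{m\ge1}\frac{1+w_mE_m}{1+w_m}.$$

At each step at most one factor changes, and which one is determined before the observation is drawn. Since $\int\bar p(D,x)\,dx=\bar p(D)$, the conditional mean of that factor equals its current value. Thus $W$ is a positive martingale started at 1.

Let $W_*$ be its value at the hand-over, and set $W_*=0$ if there is none. By optional stopping, $\mathrm E[W_*]\le1$. At the hand-over, for all $i\ne j$,

$$e^{C_i(\theta_i)+C_j(\theta_j)}=\max\{1,w_{m_i}E_{m_i}\}\max\{1,w_{m_j}E_{m_j}\}\le\prod_m(1+w_mE_m)\le eW_*.\tag{9}$$

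Condition on the history of the search, and let $j$ be a best solution among the $k$. For each $i\neq j$, the process
$$\exp\{\Lambda(D_i';\theta_i)+\Lambda(D_j';\theta_j)\}$$
is a nonnegative martingale started at 1, under any nonanticipating sampling rule.

If a bad $i$ is selected, then $(\theta_i,\theta_j)\in\mathcal A$, so $Z_i(\theta_i)+Z_j(\theta_j)\ge h$. By (9), the martingale has then reached
$$e^{h-1}/W_*=(k-1)/(\alpha W_*).$$
By Ville's inequality, this has conditional probability at most $\alpha W_*/(k-1)$. Summing over the at most $k-1$ bad solutions and taking expectations proves (1). ∎

By (9), $C_i(\theta_i)$ is bounded in probability, uniformly over searches. Under (6), Lemma 1(a) gives $C_i(\theta_i)/L\to(r_iK(\phi_i,\theta_i)-\rho_i)_+$ in probability. This limit must be zero, which shows that (5) is necessary.

### A.3 Proof of Theorem 2(a)

Write $g_i(t)=G_i(\Psi^t)$. This function is nondecreasing in each coordinate of $t$.

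*Growth.* There is a $\gamma>0$ such that, for all $i$, $t$ and $u\ge0$,

$$g_i(t)>0\quad\Longrightarrow\quad g_i(t+u\mathbf 1)\ge g_i(t)+\gamma u.\tag{10}$$

Indeed, (5) gives $\Psi_l^t(\theta_l)=0$ for all $l$, so $g_i(t)>0$ implies that $i$ is not bad. Lemma 1(b), with $\delta'=\delta-(\max_j\mu_j-\mu_i)>0$, then bounds $K(\theta_i,a)+K(\theta_j,a')$ away from zero on $\mathcal A$. Take $\gamma$ to be the least of these finitely many bounds.

*Approximation.* Fix $\varepsilon\in(0,1/10]$ so small that $u=10\varepsilon/\gamma$ satisfies $ku\le1$. Put $A=T^*+4$. We claim that, with probability tending to one,

$$|F_l(a)-\Psi_l^t(a)|\le\varepsilon\big(1+\Psi^t_l(a)\big)\quad\text{for all }l\text{ and }a\tag{11}$$

holds simultaneously in the following cases:

- $F_l=C_l/L+t_lK(\tilde\theta_l,\cdot)$, for any $t\in[0,A]^k$;
- $F_l=Z_l/L$, for any new sample sizes $n_l'\in[n_0,AL]$, with $t_l=n_l'/L$.

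To see this, note that $n_0\to\infty$. By the strong law, the new estimates converge to $\theta_l$ uniformly over sample sizes of at least $n_0$. The terms $R$ in Lemma 1(a) are therefore uniformly $O_P(\ln L)$, as are those of the nonempty memories by (6). Also $d(m_l)/L\to\rho_l$ in probability. By (6), Lemma 1(c) and $|x_+-y_+|\le|x-y|$, the left side of (11) is at most

$$o_P(1)\,\big[1+r_lK(\phi_l,a)+t_lK(\theta_l,a)\big]\le o_P(1)\,\big[1+\rho_l+\Psi_l^t(a)\big],$$

uniformly in $a$ and $t$. When $r_l=0$, both memory terms are zero. This proves the claim.

Inequality (11) implies

$$(1-\varepsilon)g_i(t)-2\varepsilon\le G_i(F)\le(1+\varepsilon)g_i(t)+2\varepsilon.\tag{12}$$

We now work on the event (11), with $L$ large enough that $1\le h/L\le1+\varepsilon$.

*The plan is cheap.* Choose $t^*$ and $i$ with $\sum_lt_l^*\le T^*+\varepsilon$ and $g_i(t^*)\ge1$. By (10) and (12), the integers $\lceil L(t_l^*+u)\rceil$ make the left side of (4) at least
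$$L[(1-\varepsilon)(1+10\varepsilon)-2\varepsilon]\ge h.$$
So the chosen plan satisfies $|N|\le L(T^*+\varepsilon+ku)+k$.

*The completion is short.* Let $i$ now attain the maximum in (4) for the chosen plan. By (12), $g_i(N/L)\ge1-3\varepsilon>0$. After $\lceil uL\rceil$ rounds of Step 5, all new sample sizes lie in $[n_0,AL]$ when $L$ is large. By (10) and (12),
$$G_i(Z)\ge L[(1-\varepsilon)(1+7\varepsilon)-2\varepsilon]\ge h.$$
Hence SDM has stopped by then. With probability tending to one,
$$\tau/L\le T^*+\varepsilon+20k\varepsilon/\gamma+o(1).$$

Since $\varepsilon$ is arbitrarily small, $(\tau/L-T^*)_+\to0$ in probability. The second moment of $\tilde v$ is bounded uniformly in $n_0$, so Lemma 2 shows that $\tau/L$ is uniformly integrable for $L\ge1$. Part (a) follows. ∎

### A.4 Searches That Imitate One Another

Fix $\phi_l$, $r_l$ and $\rho_l$ for $l\le k$, and a finite set $\Theta_0\subset\Theta$ of size $s$ that contains every $\phi_l$. Draw a problem at random by giving solutions $1,2,\dots$ independent parameters, uniform on $\Theta_0$. Put
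$$n_l=\lceil r_lL\rceil,\qquad B_l=\exp(\rho_lL+L^{2/3}).$$

For $\mathbf a=(a_1,\dots,a_k)\in\Theta_0^k$, the search $S(\mathbf a)$ fills the $k$ positions of its list in order of increasing $\rho_l$. To fill position $l$, it repeats the following trial until a solution is accepted:

1. Name the next solution and take a sample $D$ of size $n_l$.
2. If the solution's parameter is not $a_l$, reject it. Otherwise accept it with probability
$$\min\Big\{1,\ \frac{p_{\phi_l}(D)}{B_l\,p_{a_l}(D)}\Big\}.$$

Likelihoods of empty samples equal 1. For each fixed problem, this is a search in the sense of Section 2, with the lists of eligible solutions built in. For almost every problem it terminates almost surely, and it hands over solutions with parameters $\mathbf a$.

Let $H_{\mathbf a}$ be the law of its record, averaged over the problem, and define

$$Y(\mathbf a)=\sum_l\Big(\ln\frac{p_{\phi_l}(D_l)}{p_{a_l}(D_l)}-\ln B_l\Big)_+.$$

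**Lemma 3.**

*(a) As measures, $dH_{\mathbf a}\ge e^{-Y(\mathbf a)}\,dH_\phi$.*

*(b) Under $H_\phi$, each $D_l$ is an i.i.d. sample with parameter $\phi_l$, and (6) holds as $L\to\infty$.*

*(c) If $r_lK(\phi_l,a_l)\le\rho_l$ for all $l$, then the total variation distance between $H_{\mathbf a}$ and $H_\phi$ tends to zero.*

*Proof.* (a) After averaging over the problem, the trials for position $l$ are i.i.d. A trial yields data $D$ and an acceptance with subprobability density
$$\chi_{a_l}(D)=s^{-1}\min\{p_{a_l}(D),\ p_{\phi_l}(D)/B_l\}.$$
It yields $D$ and a rejection with density
$$s^{-1}\sum_{a\in\Theta_0}p_a(D)-\chi_{a_l}(D).$$
The density of the record is the product of these factors over all trials and positions.

Since $B_l\ge1$, we have $\chi_{a_l}\le p_{\phi_l}/(sB_l)=\chi_{\phi_l}$. So every rejection factor is at least as large under $S(\mathbf a)$ as under $S(\phi)$. The acceptance factors have ratio $\min\{1,B_lp_{a_l}(D_l)/p_{\phi_l}(D_l)\}$, and the product of these ratios is $e^{-Y(\mathbf a)}$.

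(b) Because $\chi_{\phi_l}=p_{\phi_l}/(sB_l)$, the accepted sample has density $p_{\phi_l}$, and the number $J_l$ of trials is geometric with mean $sB_l$. Hence $(\ln J_l)/L\to\rho_l$ in probability. The rank $m_l$ is the sum of the trial counts up to and including position $l$. Positions are filled in order of increasing $\rho_l$, so $(\ln m_l)/L\to\rho_l$. The law of large numbers gives the limit of $\hat\theta(D_l)$.

(c) Under $H_\phi$, the $l$th log-likelihood ratio in $Y(\mathbf a)$ has mean $n_lK(\phi_l,a_l)\le\rho_lL+O(1)$ and variance $O(L)$. By Chebyshev's inequality, $H_\phi\{Y(\mathbf a)>0\}\to0$. By (a), this probability bounds the total variation distance. ∎

### A.5 Proof of Theorem 2(b)

We may assume $\varepsilon\le T^*$. Let $\mathcal K=\{t\ge0:\sum_lt_l\le T^*-\varepsilon\}$.

*A finite set of alternatives.* For each $i$ and $t\in\mathcal K$, we have $g_i(t)<1$. So there is a vector $\mathbf a\in\Theta^k$ under which $i$ is bad and $\sum_l\Psi^t_l(a_l)<1$. To obtain it, take two coordinates from the definition of $G_i$ and set $a_l=\theta_l$ elsewhere; those other terms vanish by (5).

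The sum is continuous in $t$, and $\mathcal K$ is compact. Hence there are finite sets $\mathcal V_i$ of vectors under which $i$ is bad, and an $\eta>0$, such that

$$\min_{\mathbf a\in\mathcal V_i}\sum_l\Psi_l^t(a_l)\le1-2\eta\qquad\text{for all }i\text{ and all }t\in\mathcal K.\tag{13}$$

Apply Section A.4, with $\Theta_0$ consisting of all coordinates of $\theta$, of $\phi$ and of the vectors in $\bigcup_i\mathcal V_i$.

*Change of measure.* Under $P_{\mathbf a}$, let the record have law $H_{\mathbf a}$, and let the new streams be independent of it with parameters $\mathbf a$. Averaging (1) over the problem gives

$$P_{\mathbf a}\{\text{select }i\}\le\alpha\qquad\text{for }\mathbf a\in\mathcal V_i.\tag{14}$$

Under the auxiliary law $Q$, let the record have law $H_\phi$, and let the new streams be independent of it with parameters $\theta$. At termination, put
$$Y'(\mathbf a)=\sum_l\ln\frac{p_{\theta_l}(D_l')}{p_{a_l}(D_l')}.$$
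By Lemma 3(a) and the likelihood-ratio identity at a stopping time,
$$P_{\mathbf a}\{\text{select }i\}\ge\mathrm E_Q\big[e^{-Y(\mathbf a)-Y'(\mathbf a)};\ \text{select }i\big].$$
Together with (14), this gives, for $\mathbf a\in\mathcal V_i$,

$$Q\{\text{select }i,\ Y(\mathbf a)+Y'(\mathbf a)\le(1-\eta)L\}\le\alpha e^{(1-\eta)L}=e^{-\eta L}.\tag{15}$$

*Early stopping is unlikely.* Under $Q$, Lemma 3(b) and the law of large numbers give
$$Y(\mathbf a)/L\to\sum_l(r_lK(\phi_l,a_l)-\rho_l)_+\quad\text{in probability.}$$
By the strong law, the log-likelihood ratio of the first $n$ new observations on solution $l$ is $nK(\theta_l,a_l)+o_P(L)$, uniformly over $n\le T^*L$.

Let $t$ be the vector of final new sample sizes divided by $L$. On the event $\tau\le(T^*-\varepsilon)L$ we have $t\in\mathcal K$. On that event, apart from a set of probability $o(1)$, we also have
$$Y(\mathbf a)+Y'(\mathbf a)\le L\sum_l\Psi_l^t(a_l)+\eta L\qquad\text{for all }\mathbf a\in\textstyle\bigcup_i\mathcal V_i.$$
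By (13), one of the events in (15) then occurs. Hence

$$Q\{\tau\le(T^*-\varepsilon)L\}\le o(1)+e^{-\eta L}\sum_i|\mathcal V_i|\to0.$$

By (5) and Lemma 3(c), the total variation distance between $P_\theta$ and $Q$ tends to zero. So this limit and (6) both hold under $P_\theta$.

*Fixing the problem.* Consider the event that $\tau\le(T^*-\varepsilon)L$ or that some quantity in (6) is farther than $\zeta_\alpha$ from its limit. If $\zeta_\alpha\to0$ slowly enough, this event has $P_\theta$-probability $o(1)$. For each $\alpha$, fix a problem on which $S(\theta)$ terminates almost surely and on which the conditional probability of this event is at most its average. These problems, with the searches $S(\theta)$, form the required family. ∎

### A.6 Proof of Theorem 3

(a) Let $i$ have the largest stored sample mean, and let $v_l$ be the stored variance estimate of solution $l$. Before any new sampling, $Z=C$. Credits are nonnegative, so Lemma 1(a,b) gives

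$$G_i(Z)\ge\min_l\Big[\frac{n_l}2\ln\Big(1+\frac{\delta^2}{4v_l}\Big)-R(D_l)-d(m_l)\Big]=(\beta\kappa-1+o_P(1))\ln M.$$

This exceeds the fixed threshold $h$ with probability tending to one.

(b) Apply Section A.4 with $L$ replaced by $\ln M$, and with $r_l=\beta$, $\rho_l=1$ and $\phi_l=(\delta/2,v)$. Let $\Theta_0$ consist of this parameter and
$$a^-=(0,\ v+\delta^2/4),\qquad a^+=(\delta,\ v+\delta^2/4).$$
By the equality case of (2), $K(\phi_l,a^\pm)=\kappa$.

Let $\mathbf a^{(i)}$ have $a^+$ in position $i$ and $a^-$ elsewhere. Since $\beta\kappa\le1$, Lemma 3(c) shows that each $H_{\mathbf a^{(i)}}$ approaches $H_\phi$ in total variation. By Lemma 3(b), the searches $S(\mathbf a^{(i)})$ therefore have the required limits. By the triangle inequality, the distances between the laws of their records tend to zero. ∎
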